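# Gaussian Hints for Testable Learning of Halfspaces under All Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an agnostic learning algorithm for halfspaces that works under every log-concave distribution and checks its own assumptions. It runs in time $d^{O(1/\varepsilon^2)}+2^{\mathrm{poly}(1/\varepsilon)}$. On arbitrary data, with high probability, it either rejects or returns a halfspace of error at most $\mathrm{OPT}+\varepsilon$, and it accepts whenever the inputs are log-concave. The same holds for Boolean functions of any fixed number of halfspaces.

The exponent matches the statistical query lower bound for Gaussian inputs, which applies even to improper learners that perform no test. For general log-concave inputs, the published exponent was exponential in $1/\varepsilon$.

The proof splits the unknown weight vector into a head, which comes from a computable list, and a tail, which acts as independent light-tailed noise. The head is recovered from an auxiliary Gaussian observation of the weights. This observation is so noisy that it can be guessed.

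## I. Introduction

Halfspaces are the basic test case for learning with noisy labels. In the agnostic model nothing is assumed about the labels, and the learner must come within $\varepsilon$ of the error $\mathrm{OPT}$ of the best halfspace. For Gaussian inputs in dimension $d$, polynomial regression does this in time $d^{O(1/\varepsilon^2)}$ [1], [2], and statistical query algorithms need complexity $d^{\Omega(1/\varepsilon^2)}$ [3]. A proper learner, meaning one that returns a halfspace, was given in [4] with exponent $O(1/\varepsilon^4)$. That paper asked for exponent $O(1/\varepsilon^2)$, which [5] obtained up to logarithmic factors.

Much less is known for general log-concave inputs. Polynomial regression still applies, but the known degree bound is exponential in $\mathrm{poly}(1/\varepsilon)$ [1], [6]. The obstacle is the exponential tail. Under the weight $e^{-|x|}$, degree $m$ polynomials approximate Lipschitz functions only at rate $1/\log m$ [7]. Faster algorithms assume subgaussian tails [8] or lose a multiplicative factor in $\mathrm{OPT}$ [9], [10].

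A second difficulty is that the user cannot verify the distributional assumption. A tester-learner [11] may reject the data, but must be accurate whenever it accepts. Moment matching gives error $\mathrm{OPT}+\varepsilon$ in time $d^{\tilde O(1/\varepsilon^2)}$, with acceptance guaranteed for one strongly log-concave distribution fixed in advance [12]. The universal tester-learner of [13] accepts a whole family of distributions, but its error is $O(\mathrm{OPT})+\varepsilon$ and its halfspaces pass through the origin.

This leaves open whether one algorithm can accept every log-concave distribution, guarantee error $\mathrm{OPT}+\varepsilon$, and have the Gaussian exponent. We show that it can, and that it can be proper. The Gaussian case also removes the remaining logarithm in the question of [4].

The main idea is to locate the directions responsible for heavy tails and subtract them from the optimal weight vector $w$. We show that this can be done from a single observation $\xi=w+Z/\sqrt t$, where $Z$ is standard Gaussian and $t$ is of order $\varepsilon^{-2}\log d$. Replacing $\xi$ by pure noise reduces the success probability by a factor of about $e^{-t}$, so repetition removes the need to know $w$.

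## II. Learning Model and Auxiliary Gaussian Variables

We observe independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $d\ge2$. Fix a family $\mathcal G$ of functions $\{\pm1\}^k\to\{\pm1\}$, and let $\mathcal F$ consist of the classifiers
$$f(x)=g(\operatorname{sign}(Wx-b)),\qquad g\in\mathcal G,\ W\in\mathbb R^{k\times d},\ b\in\mathbb R^k .$$
Let $\mathrm{OPT}=\inf_{f\in\mathcal F}P(f(X)\ne Y)$. Running times count real operations, with exact Gaussian draws and singular value decompositions.

A law is isotropic if it has mean zero and identity covariance. Let $\mathcal D(\gamma,B)$ consist of the invertible affine images of isotropic laws with two properties:

1. The Poincaré inequality $\operatorname{Var}h(X)\le\gamma E|\nabla h(X)|^2$ holds for all locally Lipschitz $h\in L^2$.
2. For every unit vector $a$, the density of $a\cdot X$ is at most $B$.

Every isotropic log-concave law has the first property with a universal $\gamma$. This is the recently proved Kannan–Lovász–Simonovits conjecture [14, Theorem 1.1], [15]. It has the second property with $B=1$ [16]. Thus one class $\mathcal D(\gamma,1)$ contains all log-concave densities. Implicit constants below depend only on $\gamma$ and $B$.

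**Theorem 1.** *For $0<\varepsilon\le1/2$ there is an algorithm with time and sample complexity*
$$d^{O(k^5/\varepsilon^2)}\,2^{(k/\varepsilon)^{O(k)}}$$
*that either rejects or outputs a member of $\mathcal F$, with the following guarantees.*

*a) For every law of $(X,Y)$, it outputs a classifier of error above $\mathrm{OPT}+\varepsilon$ with probability at most $0.01$.*

*b) If the law of $X$ is in $\mathcal D(\gamma,B)$, it rejects with probability at most $0.01$.*

For fixed $k$, the inequality $ab\le a^2+b^2$ gives the form of the bound stated in the abstract.

Let $R=Ck/\varepsilon\ge2$ for a large constant $C$, and let $\ell$ be the least even integer with $\sqrt\ell\ge e^3kR$. Set
$$\Delta=R^{-3k},\qquad K=2\sqrt\gamma,\qquad \theta=\frac1{68K^3\sqrt\ell}.$$

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The tensor $S(a_1,\dots,a_m,\cdot)$ is $S$ with $m$ slots contracted. Here $u^m$ stands for $m$ copies of $u$, and $a_J$ for the vectors $a_r$ placed in the slots $r\in J$. A *flattening* of $S$ is the matrix obtained by dividing its slots into nonempty row and column sets. We write $\|S\|$ for the operator norm of the flattening whose rows are indexed by the first slot. For symmetric $S$,
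$$\|S\|\le|S|,\qquad |S(a,\cdot)|\le\|S\|\,|a|. \tag{1}$$

For a law with finite moments, define symmetric Appell tensors $A_j(x)$ and cumulant tensors $\kappa_j$ by the formal power series
$$\frac{e^{\omega\cdot x}}{Ee^{\omega\cdot X}}=\sum_{j\ge0}\langle A_j(x),\omega^{\otimes j}\rangle,\qquad \log Ee^{\omega\cdot X}=\sum_{j\ge1}\kappa_j(\omega^j). \tag{2}$$
Put $T_j=\kappa_j/K^j$. The algorithm applies two tests to the whitened empirical law. The *moment test* is the eigenvalue condition
$$E\langle A_j(X),S\rangle^2\le K^{2j}|S|^2\quad\text{for all }S\text{ and }1\le j\le\ell. \tag{3}$$
The *slab test*, for a given $v$ with $|v|\ge1/2$, is
$$\sup_bP(|v\cdot X-b|\le1/R)\le(6B+1)/R. \tag{4}$$

We first describe our procedures with a helper who knows the optimal weights and the whole history of the run. A *hint* for a vector $a$ with $|a|\le1$ is the auxiliary variable
$$\xi=a+\sigma Z,$$
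where $Z$ is a fresh standard Gaussian vector. Its *cost* is $\sigma^{-2}$, whatever the dimension. The helper may also choose one of $N$ options, at cost $\log N$. Couplings of weight vectors with auxiliary Gaussian variables are used for posterior sampling in [17]. Here we remove the auxiliary variables by a change of measure, as in the proof of the dual Sudakov inequality [18].

**Lemma 1.** *Suppose a procedure has total cost at most $\Lambda$ on every run and succeeds with probability $\pi$. Replace each hint by $\sigma Z$ and each choice by a uniformly random one. The resulting algorithm succeeds with probability at least $\pi^2e^{-\Lambda}$.*

*Proof.* Let $P_0$ be the law of the transcript without the helper, and let $L$ be the likelihood ratio of the helped transcript. It is a product of one-step ratios. Their conditional second moments under $P_0$ are $e^{|a|^2/\sigma^2}$ for a hint and $N$ for a choice. Hence $E_0L^2\le e^\Lambda$, and Cauchy–Schwarz gives $\pi^2\le e^\Lambda P_0(\text{success})$. ∎

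All our procedures have a fixed cap on the number of steps. If an estimate fails, the helper hints only zero vectors from then on. The cost bounds therefore hold on every run.

**Lemma 2.** *Let $J$ be a set of at most $\ell$ slots of $S$. Suppose $|S(a_{J\setminus I},\cdot)|\le\beta\alpha^{-|I|}$ for all nonempty $I\subseteq J$. If the $\xi_r$ are independent hints for the $a_r$ and $\ell\sigma^2\le\alpha^2$, then*
$$E|S(\xi_J,\cdot)-S(a_J,\cdot)|^2\le2\ell\beta^2\sigma^2/\alpha^2 .$$

*Proof.* Expand by multilinearity. The terms are orthogonal, so the left side equals
$$\sum_{I\neq\emptyset}\sigma^{2|I|}|S(a_{J\setminus I},\cdot)|^2\le\beta^2\big((1+\sigma^2/\alpha^2)^\ell-1\big).$$
Now use $(1+x)^\ell-1\le2\ell x$ for $0\le\ell x\le1$. ∎

## III. The Decomposition of Weights into Head and Tail

Throughout this section $(X,Y)$ is supported on $n$ known points, $X$ is isotropic, and (3) holds. Nothing else is assumed. For $k\times d$ matrices $W$ and $V$, put $U=W-V$ and
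$$D_c(\lambda)=E[Y^ce^{\mathrm i\lambda\cdot WX}]-E[Y^ce^{\mathrm i\lambda\cdot VX}]\,E[e^{\mathrm i\lambda\cdot UX}],\qquad c\in\{0,1\}.$$
These functions vanish if the tail $UX$ is independent of $(Y,VX)$. The goal of the section is the following statement.

**Theorem 2.** *There is a randomized algorithm, running in time $n\,d^{O(\ell)}\exp(R^{O(k)})$, with the following property. For every $W$ with unit rows, with probability at least $d^{-O(k\ell)}\exp(-R^{O(k)})$, its output $V$ satisfies:*

*a) Every row $u$ of $U$ has $|u|\le1$ and $|T_j(u^j)|\le(4\theta)^{j-2}$ for $3\le j\le\ell$.*

*b) $|D_c(\lambda)|\le\Delta$ for $c\in\{0,1\}$ and all $\lambda\in[-R,R]^k$.*

### A. Cumulant Tensors

**Lemma 3.** *For $2\le j\le\ell$, every flattening of $T_j$ has operator norm at most $1$. In particular $|T_j|^2\le d$.*

*Proof.* Let $G_{ab}=E[A_aA_b^{\mathsf T}]$, with tensors read as vectors. By (3) its operator norm is at most $K^{a+b}$. Write $\Psi(\omega)=\log Ee^{\omega\cdot X}$. Since $A_0=1$ and $EA_a=0$ for $a\ge1$, (2) gives
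$$\Psi(\omega+\omega')-\Psi(\omega)-\Psi(\omega')=\log\Big(1+\sum_{a,b\ge1}\langle\omega^{\otimes a},G_{ab}\,\omega'^{\otimes b}\rangle\Big).$$
Compare the parts of bidegree $(a,b)$, where $a+b=j$. On the left we have $\binom ja\kappa_j(\omega^a,\omega'^b)$. On the right we have a sum of Kronecker products $G_{a_1b_1}\otimes\dots\otimes G_{a_rb_r}$ with coefficients $\pm1/r$. Each product has norm at most $K^j$, and their number is
$$\sum_r\binom{a-1}{r-1}\binom{b-1}{r-1}=\binom{j-2}{a-1}\le\binom ja .$$
Tensor powers span the symmetric tensors, and a flattening of $\kappa_j$ vanishes on their orthogonal complement. This proves the first claim. The second follows by taking a flattening with $d$ rows. ∎

**Lemma 4.** *There is an absolute constant $C_1$ such that, for $p\ge2$, $0\le i\le j-2$, $j\le\ell$ and independent standard Gaussian vectors $Z_r$,*
$$E\|T_j(Z_1,\dots,Z_i,\cdot)\|^p\le d\,(C_1\sqrt p)^{pi}.$$

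*Proof.* Let $\|\cdot\|_p$ be the Schatten norm. The noncommutative Khintchine inequality [19] states that, for independent standard Gaussians $z_r$,
$$E\Big\|\sum_rz_rM_r\Big\|_p^p\le(C_0\sqrt p)^p\Big(\big\|[M_1\cdots M_d]\big\|_p^p+\big\|[M_1^{\mathsf T}\cdots M_d^{\mathsf T}]\big\|_p^p\Big).$$
Apply it to one Gaussian vector at a time, as in [20]. Each application moves one contracted slot to the rows or to the columns. We end with $2^i$ flattenings of $T_j$. By Lemma 3, each satisfies $\|\cdot\|_p^p\le|T_j|^2\le d$. Take $C_1=2C_0$. ∎

**Lemma 5.** *If $u$ satisfies condition a) of Theorem 2, then $E(u\cdot X)^\ell\le(e\sqrt\ell)^\ell$. If also $|u|\ge1/2$, then*
$$|Ee^{\mathrm i\lambda u\cdot X}|\le e^{-\lambda^2/16}+e^{-\ell}\qquad(|\lambda|\le R).$$

*Proof.* For $3\le j\le\ell$ we have $|\kappa_j(u^j)|\le(4K^3\theta)^{j-2}=(17\sqrt\ell)^{-(j-2)}$. So the polynomial $\Phi(z)=\sum_{j=2}^\ell\kappa_j(u^j)z^j$ satisfies
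$$\big|\Phi(z)-|u|^2z^2/2\big|\le|z|^2/16\qquad(z\in\mathbb C,\ |z|\le\sqrt\ell).$$
By Cauchy's estimate, the $r$th Taylor coefficient of $e^\Phi$ has modulus at most $e^\ell\ell^{-r/2}$. For $r\le\ell$ this coefficient equals $E(u\cdot X)^r/r!$. Taking $r=\ell$ proves the moment bound.

Now let $|\lambda|\le R\le e^{-3}\sqrt\ell$. Both $Ee^{\mathrm i\lambda u\cdot X}$ and $e^{\Phi(\mathrm i\lambda)}$ lie within $2e^{-2\ell}$ of their common Taylor polynomial of degree $\ell-1$. If $|u|\ge1/2$, then $|e^{\Phi(\mathrm i\lambda)}|\le e^{-\lambda^2/8+\lambda^2/16}$. ∎

### B. Removing the Heavy Directions

The next lemma contains the only hint whose cost depends on $d$. This hint is reused at every step, so its errors must not be allowed to accumulate. We therefore follow a deterministic path and use inexpensive hints to stay close to it.

**Lemma 6.** *For a unit vector $w$, a procedure of cost $O(\ell\log d)+\mathrm{poly}(\ell)$ finds, with probability at least $1/2$, a vector $v$ such that $w'=w-v$ satisfies*
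$$|w'|\le1,\qquad\|T_j(w'^{\,j-2},\cdot)\|\le(2\theta)^{j-2}\quad(3\le j\le\ell). \tag{5}$$

*Proof.* **The ideal path.** Start at $u=w$. Stop if $\|T_j(u^m,\cdot)\|\le\theta^m$ for all $3\le j\le\ell$ and $0\le m\le j-2$. Otherwise fix an offending $T=T_j$ and its least offending $m$. Lemma 3 gives $m\ge1$. By minimality and (1),
$$|T(u^a,\cdot)|\le\theta^{a-1}\qquad(1\le a\le m). \tag{6}$$
View $M=\theta^{-m}T(u^m,\cdot)$ as a matrix with $d$ rows. Then $s=\|M\|>1$ and $|M|\le1/\theta$. Let $z,z'$ be unit left and right singular vectors for $s$, and put
$$y=\theta^{-(m-1)}T(u^{m-1},\cdot,z,z').$$
By minimality $|y|\le1$, and $y\cdot u=\theta s>\theta$. Replace $u$ by $u-\theta y$. This lowers $|u|^2$ by at least $\theta^2$, so the path stops within $\theta^{-2}$ steps.

The procedure starts with $v=0$. At each step the helper announces $(j,m)$ or says to stop. Put $\zeta=\theta^4/(10^4\ell)$. We will compute $\hat y$ with $|\hat y-y|\le\theta\zeta$ and add $\theta\hat y$ to $v$. The tracking error $\delta=w-v-u$ then always satisfies $|\delta|\le\zeta$.

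**A coarse estimate of $M$.** At the start, request one hint $\xi=w+Z/\sqrt t$, where
$$t=C_2(\ell+\log d)/\theta^2+\ell/\zeta^2$$
and $C_2$ is a large constant. At a step of level $m$, let $\tau=\sqrt{m/t}\le\zeta$. Draw standard Gaussian vectors $G_1,\dots,G_m$ with average $\bar G$, and set $\xi_r=\xi+\tau(G_r-\bar G)$. Computing covariances shows that $\xi_r=w+\tau Z_r$, with $Z_1,\dots,Z_m$ independent standard Gaussian vectors. Form
$$\hat M=\theta^{-m}T(\xi_1-v,\dots,\xi_m-v,\cdot).$$
Since $\xi_r-v=u+\delta+\tau Z_r$, multilinearity and (1) give
$$\|\hat M-M\|\le\theta^{-m}\sum_{(A,H,I)}\zeta^{|H|}\tau^{|I|}\,\|T(Z_I,u^{|A|},\cdot)\|. \tag{7}$$
The sum is over ordered partitions of $\{1,\dots,m\}$ into three possibly empty sets with $|A|<m$. The right side involves only the noise and the ideal path, so the dependence of $v$ on $\xi$ plays no further role.

By (6), the terms with $A\ne\emptyset$ have total expectation at most
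$$\theta^{-1}\big((1+2\zeta/\theta)^m-1\big)\le4\ell\zeta/\theta^2=4\theta^2/10^4 .$$
By Markov's inequality and a union bound, with probability at least $0.99$ they sum to at most $1/16$ at every step.

For the terms with $A=\emptyset$, let $N=100\cdot2^\ell\theta^{-2}$ and $p=2+\log(dN)/m$. Then $(dN)^{1/p}\le e^m$. Also $\tau^2p=O(\ell+\log d)/t$, so $C_1\tau\sqrt p\le\theta/100$ when $C_2$ is large. Lemma 4, Markov's inequality and a union bound show that, with probability at least $0.99$,
$$\tau^{|I|}\|T(Z_I,\cdot)\|\le e^m(\theta/100)^{|I|}$$
for all $I$ and all steps. These terms then sum to at most $(2e/100)^m\le1/16$. On both events, $\|\hat M-M\|\le1/8$ as long as $|\delta|\le\zeta$.

**Accurate products with $M$.** Let $Q$ be a known tensor, and contract it into $T$ leaving at least one slot free. For $0\le a\le m$,
$$|T(u^a,\cdot,Q)|\le\theta^{a-1}|Q|.$$
This follows from (6) when $a\ge1$ and from Lemma 3 when $a=0$. So for $m'\in\{m-1,m\}$, Lemma 2 applies to $\theta^{-m'}T(u^{m'},\cdot,Q)$ with $\alpha=\theta$ and $\beta=|Q|/\theta$.

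Fix any $\zeta_0=1/\mathrm{poly}(\ell)$. Using fresh hints for $u$ and for the scalar $1/s$, we can therefore apply $M/s$, $M^{\mathsf T}/s$, or the bilinear map defining $y$ to known inputs of bounded norm. By Markov's inequality, each application has error at most $\zeta_0$, failure probability at most $\zeta_0$, and cost $\mathrm{poly}(\ell)$.

**Recovering $y$.** Let $\Pi$ project onto the left singular vectors of $\hat M$ with singular value above $1/4$. Then $\|(I-\Pi)M\|\le3/8$. Weyl's inequality and $|M|\le1/\theta$ give $\operatorname{rank}\Pi\le64/\theta^2$. Projecting a hint for $z$ therefore gives $\Pi z$ with the same error, failure probability and cost as above.

The vector $z$ is a fixed point of
$$x\mapsto s^{-2}MM^{\mathsf T}\big(\Pi z+(I-\Pi)x\big),$$
and this map is a $3/8$-contraction. Starting from $0$, we reach $z$ within $O(\zeta_0)$ after $O(\log(1/\zeta_0))$ approximate iterations. Next compute $z'=M^{\mathsf T}z/s$, and then $y$. Both maps have norm at most $1$, so $|\hat y-y|=O(\zeta_0)$. Choose $\zeta_0$ so that this is at most $\theta\zeta$ and the total failure probability over all steps is at most $0.01$.

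**Conclusion.** At the end $w'=u+\delta$. Expanding and using the stopping rule gives $\|T_j(w'^{\,j-2},\cdot)\|\le(\theta+\zeta)^{j-2}$. If no step was taken, then $w'=w$. Otherwise $|w'|\le\sqrt{1-\theta^2}+\zeta\le1$. The total cost is $t+\mathrm{poly}(\ell)$. ∎

### C. Decoupling the Tail

The next lemma turns an exponentially small correlation with a known tensor into a polynomially small correlation with a known vector.

**Lemma 7.** *Let $S$ be a known real tensor of order $1\le j\le\ell$ with $|S|\le1$. Suppose $|S(a_1,\dots,a_j)|\ge\eta^j$, where $|a_r|\le1$ and $0<\eta<1$. At cost $\mathrm{poly}(\ell/(\eta\rho))$ and with failure probability at most $\rho$, we can find an index $i$ and a unit vector $z$ with $z\cdot a_i\ge\eta/3$.*

*Proof.* Choose a set $J$ of slots maximizing $|S(a_J,\cdot)|\eta^{-|J|}$. The full set has value at least $1$ and the empty set at most $1$, so we may take $J\neq\emptyset$. With $s=|S(a_J,\cdot)|$, maximality gives
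$$|S(a_{J\setminus I},\cdot)|\le s\eta^{-|I|}\qquad(I\subseteq J). \tag{8}$$
The helper announces $J$ and some $i\in J$. View $M=S(a_{J\setminus\{i\}},\cdot)$ as a matrix whose rows are indexed by slot $i$. The vector $z'=M^{\mathsf T}a_i/s$ has unit length, and $y=Mz'$ satisfies $y\cdot a_i=s$ and $|y|\le s/\eta$.

Merge the slots outside $J$ into one slot, of dimension one if there are none. Estimate $y$ by contracting $S$ with hints for $z'$ and for the $a_r$, $r\in J\setminus\{i\}$. By (8), Lemma 2 applies with $\alpha=\eta$ and $\beta=s/\eta$. With $\sigma^2=\rho\eta^4/(8\ell)$, we get $|\hat y-y|\le s/2$ with probability at least $1-\rho$. Then $z=\hat y/|\hat y|$ has the required property. ∎

*Proof of Theorem 2.* Apply Lemma 6 independently to each row of $W$. Call the resulting heads $v_i^0$, and let $w_i'=w_i-v_i^0$. Start from $v_i=v_i^0$ and set
$$\eta=\min\Big\{\frac{\theta^2}2,\ \frac{\Delta}{16e^2KkR}\Big\}.$$
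We will maintain $|u_i|\le1$, and hence $|v_i|\le2$. By isotropy, $D_c$ is then $4$-Lipschitz in the $\ell_1$ norm. For b) it therefore suffices that $|D_c|\le\Delta/2$ on a grid that is a $\Delta/8$-net of $[-R,R]^k$ in this norm.

We claim that if a) or this grid condition fails, the helper can name a computable real tensor $S$ with
$$|S|\le1,\qquad|S(u_{i_1},\dots,u_{i_j})|\ge\eta^j \tag{9}$$
for some $1\le j\le\ell$ and some rows of $U$.

**Case 1: a) fails.** Suppose $|T(u^j)|>(4\theta)^q$, where $T=T_j$, $q=j-2$ and $u=u_i$. The vector $h=w_i'-u=v_i-v_i^0$ is known, and $|T(h,\cdot)|\le2$. Let $\Pi$ project onto the left singular vectors of the $d$-row flattening of $T(h,\cdot)$ with singular value above $\tau=\theta^q/q$. Then $\operatorname{rank}\Pi\le4/\tau^2$.

In $T((I-\Pi)u,u,u^q)$, replace the last $q$ copies of $u$ by $w_i'$, one at a time. Each replacement changes the value by at most $\tau$. By (5),
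$$|T((I-\Pi)u,u^{j-1})|\le(2\theta)^q+\theta^q .$$
Hence $|T(\Pi u,u^{j-1})|\ge\theta^q$. Let $S$ be $(\tau/2)T$ with $\Pi$ applied to the first slot. Lemma 3 gives $|S|\le(\tau/2)\sqrt{\operatorname{rank}\Pi}\le1$, and $|S(u^j)|\ge\theta^{2q}/(2q)\ge\eta^j$.

**Case 2: a) holds, but $|D_c(\lambda)|>\Delta/2$ at a grid point.** Put
$$F=Y^ce^{\mathrm i\lambda\cdot VX},\qquad a=U^{\mathsf T}\lambda,\qquad\Gamma=a\cdot X,\qquad S_j=E[FA_j(X)].$$
By (3) and Cauchy–Schwarz, $|S_j|\le K^j$. Lemma 5 and Minkowski's inequality give $(E\Gamma^\ell)^{1/\ell}\le ekR\sqrt\ell\le\ell/e^2$. Let $p_r(z)=\sum_{i<r}z^i/i!$. For $1\le r\le\ell$,
$$E|e^{\mathrm i\Gamma}-p_r(\mathrm i\Gamma)|\le(\ell/e^2)^r/r!\le e^{\ell-2r}. \tag{10}$$
Comparing coefficients in (2) yields
$$E[Fp_\ell(\mathrm i\Gamma)]=\sum_{j=0}^{\ell-1}\mathrm i^j\,S_j(a^j)\,Ep_{\ell-j}(\mathrm i\Gamma).$$
Here $S_0=EF$, and (10) gives $|Ep_{\ell-j}(\mathrm i\Gamma)|\le2e^{2j}$. Therefore
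$$|D_c(\lambda)|\le2e^{-\ell}+2\sum_{j=1}^{\ell-1}e^{2j}|S_j(a^j)|.$$
We have $e^{-\ell}\le\Delta/10$. If $|S_j(a^j)|\le(\Delta/(8e^2))^j$ held for every $j$, the right side would be at most $\Delta/5+2\Delta/7<\Delta/2$. So this fails for some $j$. Expanding $a=\sum_i\lambda_iu_i$ gives rows with
$$|S_j(u_{i_1},\dots,u_{i_j})|\ge\big(\Delta/(8e^2kR)\big)^j .$$
The real or the imaginary part of $S_j/K^j$ satisfies (9). This proves the claim.

**Iteration.** Given (9), Lemma 7 supplies a row $i$ and a unit vector $z$ with $z\cdot u_i\ge\eta/3$. Adding $\eta z/3$ to $v_i$ lowers $|u_i|^2$ by at least $\eta^2/9$. Conditions a) and b) therefore hold after at most $9k/\eta^2$ steps, and the helper then says to stop. Take $\rho=\eta^2/(18k)$ in Lemma 7.

The whole procedure succeeds with probability at least $2^{-k-1}$. The quantities $k$, $\ell$, $1/\eta$ and the logarithm of the grid size are all $R^{O(k)}$. The total cost is thus $O(k\ell\log d)+R^{O(k)}$, and Lemma 1 removes the helper. Every computation is a sample average or a linear algebra operation on tensors with at most $d^\ell$ entries, which gives the running time. ∎

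### D. Connections with the Critical Index and Tensor Methods

On the Boolean cube, a weight vector is split into its few large coordinates and a regular remainder [21]. Theorem 2 is a version of this decomposition for laws that have no preferred coordinates. For independent exponential coordinates the tensors $T_j$ are diagonal, and Lemma 6 amounts to finding the coordinates of $w$ of size at least about $\theta$.

Gaussian contractions are a standard tool in tensor decomposition [22]. Appell tensors and their variance bound under a Poincaré inequality are used for clustering in [23], and moment certificates for such laws are given in [24]. For log-concave laws, a bound on the cumulant flattening with one row slot is proved in [14]. Lemma 3 derives bounds on all flattenings from a condition that can be checked on the data.

## IV. Passing the Tests under Log-Concave Distributions

**Lemma 8.** *Let the law of $X$ be in $\mathcal D(\gamma,B)$. For a suitable $n=d^{O(\ell)}2^{\mathrm{poly}(\ell)}$, the following holds with probability at least $0.99$. The sample covariance is invertible, and the whitened empirical law satisfies (3), and satisfies (4) for every $v$ with $|v|\ge1/2$.*

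*Proof.* An invertible affine map of the data changes the whitened sample by an orthogonal map, which preserves the conclusion. So assume the population is isotropic. Then $\gamma\ge1$.

Differentiating (2) gives $\partial_i\langle A_j(x),S\rangle=\langle A_{j-1}(x),S(e_i,\cdot)\rangle$ for symmetric $S$. Since $EA_j=0$, the Poincaré inequality and induction give, for the population,
$$E\langle A_j,S\rangle^2\le\gamma\sum_iE\langle A_{j-1},S(e_i,\cdot)\rangle^2\le\gamma^j|S|^2 .$$
Symmetrizing extends this to all $S$.

Each entry of $E[A_jA_j^{\mathsf T}]$ is a polynomial in the moments of order at most $2\ell$. Its degree is at most $2\ell$, and its coefficients have absolute sum $\ell^{O(\ell)}$. The Poincaré inequality implies exponential tails for the coordinates, so moments of order at most $4\ell$ are bounded by $\ell^{O(\ell)}$.

Apply Chebyshev's inequality and a union bound to the empirical moments. With probability at least $0.995$, all these entries for the empirical law are within $d^{-\ell}$ of their population values, and the sample covariance $\Sigma$ lies between $I/2$ and $2I$. The empirical matrices then have norm at most $\gamma^j+1\le(2\gamma)^j$. Whitening multiplies $A_j$ by $(\Sigma^{-1/2})^{\otimes j}$, so the bound becomes $(4\gamma)^j=K^{2j}$.

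In the original coordinates, each slab in (4) has width at most $4\sqrt2/R$. Its population mass is therefore at most $6B/R$. Slabs have VC dimension $O(d)$. With probability at least $0.995$, all their empirical masses are within $1/R$ of their population masses. ∎

## V. The Tester-Learner for Functions of Halfspaces

Let $\pi$ be the lower bound on the success probability in Theorem 2. The algorithm is as follows.

1. Draw $n=d^{O(\ell)}2^{\mathrm{poly}(\ell)}$ examples and whiten the inputs. Reject if the sample covariance is singular or (3) fails.
2. Run the algorithm of Theorem 2 on the empirical law $\lceil10/\pi\rceil$ times, producing a list of matrices $V$.
3. Reject if (4) fails for some listed row $v$ with $|v|\ge1/2$.
4. Minimize the empirical error of $g(\operatorname{sign}(Vx-b))$ over $g\in\mathcal G$, listed $V$, and $b\in\mathbb R^k$. Return a minimizer in the original coordinates.

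*Proof of Theorem 1.* In step 4 there are at most $2^{2^k}$ functions $g$ and $(n+1)^k$ relevant threshold vectors. Since $k\ell=O(k^5/\varepsilon^2)$, the running time is as stated. Part b) is Lemma 8.

For part a), the class $\mathcal F$ realizes at most $2^{2^k}n^{O(dk)}$ labelings of $n$ points. By the VC inequality, with probability at least $0.995$ all empirical errors in $\mathcal F$ are within $\varepsilon/4$ of the true errors. This holds for every data distribution. It remains to show that an output is within $\varepsilon/2$ of the least empirical error in $\mathcal F$.

From now on, $(X,Y)$ has the whitened empirical law and $X'$ is an independent copy of $X$. Let $f^*(x)=g(\operatorname{sign}(Wx-b))$ minimize the empirical error. On a finite sample we may take the rows of $W$ to be unit vectors. Except with probability $e^{-10}$, the list contains a $V$ satisfying Theorem 2 for this $W$. Assume that it does and that the algorithm accepts.

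Let $\phi$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform is supported in $[-1,1]$ and bounded by $1$. It is bounded below on $[-1,1]$ and is $O((1+|x|)^{-4})$.

**Anticoncentration of the optimal weights.** Let $w=v+u$ be a row of $W$. Fourier inversion and condition b) with $c=0$ give, for every real $b_0$,
$$E\phi(R(w\cdot X-b_0))\le E\phi(R(v\cdot X+u\cdot X'-b_0))+\Delta .$$
If $|u|\ge1/2$, the expectation on the right is at most
$$\frac1{2\pi R}\int_{-R}^R|Ee^{\mathrm i\lambda u\cdot X}|\,d\lambda=O(1/R)$$
by Lemma 5. If $|u|<1/2$, then $|v|>1/2$, so $v$ passed (4). Conditioning on $X'$ and summing over intervals of length $1/R$ again gives $O(1/R)$. In both cases,
$$\sup_{b_0}P(|w\cdot X-b_0|\le1/R)=O(1/R). \tag{11}$$

**Smoothing.** We use Fourier mollification as in [2]. Let $N\in\mathbb R^k$ have independent coordinates with density $\phi$. Define
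$$H(s)=g(\operatorname{sign}(s-b))\,\mathbf 1\{\|s\|_\infty\le R\},\qquad G(s)=EH(s+N/R).$$
By (11), adding $N_i/R$ changes the sign of $w_i\cdot X-b_i$ with probability $O((1+E|N_i|)/R)=O(1/R)$. By Markov's inequality, $WX+N/R$ leaves the cube $[-R,R]^k$ with probability $O(k/R)$. Hence
$$E[Yf^*(X)]\le E[YG(WX)]+O(k/R). \tag{12}$$

The transform $\hat G$ is supported in $[-R,R]^k$ and bounded by $(2R)^k$. Thus $(2\pi)^{-k}\int|\hat G|\le R^{2k}$. Condition b) with $c=1$ gives
$$E[YG(WX)]\le E[YG(VX+UX')]+R^{2k}\Delta, \tag{13}$$
and $R^{2k}\Delta\le1/R$.

**Absorbing the tail into the thresholds.** This averaging step follows [4]. The vector $VX+UX'+N/R$ also leaves the cube with probability $O(k/R)$. Since $UX'+N/R$ is independent of $(X,Y)$, conditioning on it gives
$$E[YG(VX+UX')]\le\max_{b'}E[Yg(\operatorname{sign}(VX-b'))]+O(k/R). \tag{14}$$

The error of a classifier $f$ is $(1-E[Yf(X)])/2$. By (12)–(14), some classifier examined in step 4 has empirical error within $O(k/R)$ of that of $f^*$. This is at most $\varepsilon/2$ when the constant in $R=Ck/\varepsilon$ is large. The total failure probability is at most $0.005+e^{-10}<0.01$. ∎

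**Remark 1.** Part a) uses no distributional assumption. With high probability, an accepting run therefore also determines $\mathrm{OPT}$ to within $\varepsilon$. The Kannan–Lovász–Simonovits theorem is used only to place all log-concave densities in one class $\mathcal D(\gamma,1)$.

## VI. Future Work

For a fixed number of halfspaces, the exponent of $d$ now matches the statistical query lower bound up to a constant. The dependence on $k$ is not settled. Our exponent is $O(k^5/\varepsilon^2)$, whereas $\tilde O(k^2/\varepsilon^2)$ is known for Gaussian inputs without testing [5], and our dimension-free factor is doubly exponential in $k$. It would also be useful to make the tests tolerate a small fraction of corrupted inputs while keeping the same exponent.
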